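# Grouped data augmentation with polylogarithmic relaxation time for uniformly convex pairwise-difference models on arbitrary graphs

Claude

*Autonomous unpublished manuscript*

## Summary

We ask how fast data augmentation can be made if an iteration is to remain as cheap as one sweep of the single-site Gibbs sampler. The targets are pairwise-difference Markov random fields on an arbitrary weighted graph with $d$ sites, whose potentials have second derivatives between $1$ and $\kappa$ times the corresponding weights. We construct an exact scheme in which, given the augmented data, disjoint groups of sites choose independently between two positions. After a polynomial-time preprocessing of the weights, an iteration takes time linear in the size of the graph. The relaxation time is $O\{\kappa\log d\,\log(dr)\}$, where $r$ is the condition number of the precision matrix defined by the weights.

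Three results for normal targets mark the limits of such schemes. Without grouping, the best relaxation time under conditional independence is exactly the optimally scaled condition number. If groups have one degree of freedom each and are chosen independently of the current state, the relaxation time is at least of order $\log d$ on a path. For the same class of schemes it can be of order $d$ on a graph of bounded degree when the interactions are repulsive.

*Some key words:* Conditional independence; Data augmentation; Grouping; Markov random field; Maximal correlation; Multigrid Monte Carlo.

## 1. Introduction

Data augmentation (Tanner & Wong, 1987) samples from a density $\pi(x)$ by introducing a second variable $y$ and drawing alternately from $\pi(y\mid x)$ and $\pi(x\mid y)$. Liu, Wong & Kong (1994) showed that its convergence rate is $\gamma^2$, where $\gamma$ is the maximal correlation between $x$ and $y$. We call $\tau=(1-\gamma^2)^{-1}$ the relaxation time of the scheme. They also recommended grouping strongly dependent components, while observing that the gain must be weighed against the cost of sampling a group. Later work has mostly compared given schemes (Roberts & Sahu, 1997; Hobert & Marchev, 2008; Mak & Hobert, 2026) or tuned parametric families of them (van Dyk & Meng, 2001). Our concern is how well the best cheap scheme can do.

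We study the pairwise-difference models of spatial statistics and image analysis (Besag et al., 1995). Let $d\ge2$ and

$$\pi(x)\propto e^{-H(x)},\qquad H(x)=\sum_{u<v}V_{uv}(x_u-x_v)+\sum_uV_u(x_u)\qquad(x\in\mathbb R^d).\tag{1}$$

The first sum is over the $m$ edges of an arbitrary graph. The potentials are twice continuously differentiable and satisfy

$$w_{uv}\le V_{uv}''\le\kappa w_{uv},\qquad w_u\le V_u''\le\kappa w_u\tag{2}$$

for some nonnegative weights and some $\kappa\ge1$. Define the symmetric matrix $Q$ by

$$x^TQx=\sum_{u<v}w_{uv}(x_u-x_v)^2+\sum_uw_ux_u^2.\tag{3}$$

We assume that $Q$ is positive definite and write $r$ for its condition number. If the ratios of the nonzero weights are at most $d^b$, then $r\le2d^{3+b}$. Thus $\kappa$ measures departure from normality, whereas $r$ reflects the long-range dependence that makes single-site updating slow. The usual way to make $\pi(x\mid y)$ easy to sample is to make it factorize, and this suggests two questions.

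*Schemes with independent components.* How small can $\tau$ be if $x_1,\ldots,x_d$ are independent given $y$? For normal targets we find the answer exactly. It grows as a power of $d$ on a lattice, however $y$ is chosen.

*Schemes with independent groups.* Suppose instead that $y$ specifies disjoint groups of sites which move independently, each with one degree of freedom, as in the algorithm of Swendsen & Wang (1987). Is there always a good choice of groups? Our main result, Theorem 4·1, is that under (1) and (2) there is such a scheme with cost $O(d+m)$ per iteration and

$$\tau\le C\kappa\log d\,\log(dr),\tag{4}$$

where $C$ is a universal constant. Nothing is assumed about the degrees or the geometry of the graph. The groups depend only on $Q$ and are computed once, in polynomial time. For bounded $\kappa$ and polynomially bounded weight ratios, an effectively independent draw therefore costs $O(\log^2d)$ sweeps in stationarity. Our constant is large, and we make no claim about performance at moderate $d$.

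The closest earlier work is multigrid Monte Carlo (Goodman & Sokal, 1989; Liu & Sabatti, 2000), which also moves groups of sites along fixed profiles. Its convergence theory concerns normal targets with a given hierarchy of grids (Goodman & Sokal, 1989; Kazashi, Müller & Scheichl, 2024). On general graphs, normal targets with precision (3) can be sampled in nearly linear time by linear algebra (Cheng et al., 2015), a method tied to normality. For log-concave targets, Ascolani, Lavenant & Zanella (2024) bound the rate of the Gibbs sampler in given coordinates by the condition number in those coordinates; see also Ascolani & Zanella (2025). This leaves open whether there are directions that are both well conditioned and cheap to update. The general guarantee for the Metropolis-adjusted Langevin algorithm, preconditioned by $Q$, is of order $\kappa d^{1/2}$ iterations from a warm start, up to logarithms (Wu, Schmidler & Chen, 2022). We know of no earlier bound like (4) for an augmentation scheme on general graphs.

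Section 2 gives a contraction lemma. The groups are constructed in § 3, and the scheme is defined and analysed in § 4. Section 5 contains the lower bounds, and § 6 an example.

## 2. Preliminaries

A scheme is a joint distribution of $(x,y)$ under which $x\sim\pi$. Its relaxation time is the smallest $\tau$ such that

$$\operatorname{var}f(x)\le\tau\,E\operatorname{var}\{f(x)\mid y\}\tag{5}$$

for all square integrable $f$. By Theorems 3·1 and 3·3 of Liu et al. (1994), every lag-$k$ autocorrelation of the stationary $x$-chain lies in $[0,(1-1/\tau)^k]$. An average of $n$ successive values of $f$ thus has variance at most $(2\tau-1)\operatorname{var}(f)/n$.

We use their collapsing inequality in the form

$$E\operatorname{var}(f\mid y,\eta)\le E\operatorname{var}(f\mid y),\tag{6}$$

valid for any further variable $\eta$. Kullback–Leibler divergence is denoted by $\mathrm{KL}$, and $A\preceq B$ means that $B-A$ is positive semidefinite.

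The following lemma extends the transport argument of Ascolani et al. (2024) to redundant systems of directions. The determinant inequality in it is of the kind used by Barthe (1998).

**Lemma 2·1.** *Let $\pi\propto e^{-H}$, where $H$ is any twice continuously differentiable function with bounded Hessian and $\nabla^2H\succeq Q$ for some positive definite $Q$. Let the matrices $B_1,\ldots,B_M$ and positive probabilities $p_1,\ldots,p_M$ satisfy*

$$B_i^T(\nabla^2H)B_i\preceq I,\qquad\sum_ip_iB_iB_i^T\succeq\alpha Q^{-1}$$

*for some $\alpha>0$. Independently of $x$, draw $i$ with probability $p_i$ and a standard normal vector $\xi$, and put $y=(i,x+B_i\xi)$. If $\mu_y$ is the law of $y$ when $x\sim\mu$, then*

$$\mathrm{KL}(\mu_y\|\pi_y)\le(1-\alpha/2)\,\mathrm{KL}(\mu\|\pi).\tag{7}$$

*Moreover, (5) holds with $\tau=2/\alpha$.*

*Proof.* Change coordinates linearly so that $\sum p_iB_iB_i^T=I$, and normalize $H$ so that $\pi=e^{-H}$. Then $Q\succeq\alpha I$. Put $t=\alpha/2$ and $P_i=tB_iB_i^T$. Since $\alpha B_i^TB_i\preceq B_i^TQB_i\preceq I$, we have $P_i\preceq I/2$. Also $\sum p_iP_i=tI$.

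Suppose first that $\mu/\pi$ is smooth and lies between two positive constants. Both densities are then positive and locally Hölder continuous on $\mathbb R^d$. The Brenier map $T$ from $\mu$ to $\pi$, which is the gradient of a convex function, is therefore a $C^1$ diffeomorphism (Cordero-Erausquin & Figalli, 2019). Its Jacobian $DT$ is symmetric and positive definite. Define

$$v(x)=T(x)-x,\qquad a_i(x)=tB_i^Tv(x),\qquad T_i(x)=x+B_ia_i(x)=x+P_iv(x).$$

Each $T_i$ is injective. Indeed, if $T_i(x)=T_i(x')$, then $x-x'=P_ie$ with $e=x-x'-\{T(x)-T(x')\}$. Monotonicity of $T$ gives

$$e^TP_ie=e^T(x-x')\le|x-x'|^2=e^TP_i^2e\le\tfrac12e^TP_ie,$$

so that $x=x'$.

The determinant of $DT_i$ equals that of $I-P_i+P_i^{1/2}(DT)P_i^{1/2}$. This matrix is $U^T\operatorname{diag}(I,DT)U$, where $U$ is the isometry formed by stacking $(I-P_i)^{1/2}$ on $P_i^{1/2}$. Applying Jensen's inequality along each of its eigenvectors yields $\log\det DT_i\ge\operatorname{tr}(P_i\log DT)$. Hence

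$$\sum_ip_i\log\det DT_i\ge t\log\det DT.\tag{8}$$

Next, $\sum p_i|a_i|^2=t^2|v|^2\le\frac12t\,v^TQv$. The upper and lower bounds on the Hessian give

$$\begin{aligned}\sum_ip_i\{H(T_ix)+\tfrac12|a_i|^2\}&\le H(x)+t\,v^T\nabla H(x)+\sum_ip_i|a_i|^2\\&\le(1-t)H(x)+tH(Tx).\end{aligned}\tag{9}$$

Now $x+B_i\xi=T_i(x)+B_i\{\xi-a_i(x)\}$. When $x\sim\mu$, the divergence of the law of $\{T_i(x),\xi-a_i(x)\}$ from $\pi\otimes N(0,I)$ is

$$E_\mu\{\log\mu(x)-\log\det DT_i+H(T_ix)+\tfrac12|a_i|^2\}.$$

By data processing, the average of these quantities with weights $p_i$ bounds $\mathrm{KL}(\mu_y\|\pi_y)$. Inequality (7) now follows from (8), (9) and the identity $\log\mu(x)-\log\det DT+H(Tx)=0$.

Any $\mu$ of finite divergence is a total variation limit of densities of the above kind whose divergences converge to that of $\mu$. Lower semicontinuity extends (7) to it. Finally, take $\mu=(1+\epsilon f)\pi$ with $f$ bounded and centred, and let $\epsilon\to0$. This gives $\operatorname{var}E(f\mid y)\le(1-\alpha/2)\operatorname{var}f$, which extends to all square integrable $f$. □

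## 3. Groupings

### 3·1. *General description*

**Definition 1.** *A grouping is a possibly empty family $\mathcal G=(\phi_1,\ldots,\phi_k)$ of nonzero vectors in $\mathbb R^d$ with disjoint supports. Its covariance matrix is*

$$C(\mathcal G)=\sum_j\frac{\phi_j\phi_j^T}{\phi_j^TQ\phi_j}.$$

The support of $\phi_j$ is a group of sites, and $\phi_j$ is the profile along which the group moves. Each term of (3) involves at most two groups, so

$$\Big(\sum_ja_j\phi_j\Big)^TQ\Big(\sum_ja_j\phi_j\Big)\le2\sum_ja_j^2\,\phi_j^TQ\phi_j.\tag{10}$$

Equivalently, $C(\mathcal G)\preceq2Q^{-1}$. We shall show that the reverse inequality holds on average, up to logarithms, over a short list of groupings.

Disjointly supported functions of small energy also appear in the higher-order Cheeger inequalities of Lee, Oveis Gharan & Trevisan (2014). Here they must account for the whole matrix $Q^{-1}$, much as the decomposition of Räcke (2002) accounts for all cuts of a graph.

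Add a site $0$, joined to each $u$ with weight $w_{0u}=w_u$. The enlarged graph has $N=d+1$ sites and is connected, since $Q$ is positive definite. Let $L$ be its Laplacian and put $\mathcal E(\phi)=\phi^TL\phi$. For the rest of § 3, sites range over $0,\ldots,d$, and $w_{vu}=w_{uv}$.

For $t>0$ let $R=(I+tL)^{-1}$. This matrix is symmetric with positive entries, and each row $R_u$ is a probability vector.

### 3·2. *Smoothness of the resolvent*

Entropy can replace geometric assumptions in bounding the gradient of a transition kernel; compare Benjamini et al. (2015). We need a version that holds at every site.

**Lemma 3·1.** *For every site $z$,*

$$\sum_{u<v}w_{uv}(R_{uz}-R_{vz})\log\frac{R_{uz}}{R_{vz}}\le\frac{\log N}t,\tag{11}$$

$$\sum_uR_{uz}\sum_vw_{uv}\mathrm{KL}(R_v\|R_u)\le\frac{\log N}t.\tag{12}$$

*Proof.* Let $S_u=-\sum_zR_{uz}\log R_{uz}$, so that $S_u\le\log N$. Since $tLR=I-R$, the left side of (11) equals

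$$\sum_u(LR)_{uz}\log R_{uz}=(\log R_{zz}+S_z)/t.$$

This proves (11), because $R_{zz}\le1$.

For (12), write

$$\mathrm{KL}(R_v\|R_u)=S_u-S_v+\sum_z(R_{uz}-R_{vz})\log R_{uz}.$$

With $K_u=\sum_vw_{uv}\mathrm{KL}(R_v\|R_u)$, it follows that

$$tK_u=t(LS)_u+\log R_{uu}+S_u\le\{(I+tL)S\}_u.$$

Multiplication by the nonnegative matrix $R$ gives $t(RK)_z\le S_z\le\log N$. □

### 3·3. *Construction of the groups*

For each site $z$, generate an independent Poisson process of unit rate on $(0,\infty)$. A point $p$ has a position $e_p$ and a label $z_p$, the site whose process it belongs to. Define its score at $u$ and its profile by

$$s_p(u)=\frac{e_p}{R_{uz_p}},\qquad\phi_p(u)=\Big\{1-\frac{s_p(u)}{\min_{q\ne p}s_q(u)}\Big\}_+.\tag{13}$$

The point of lowest score is said to win at $u$. Only the winner has $\phi_p(u)>0$, so the profiles have disjoint supports. The race is the Poisson representation of Li & El Gamal (2018). We use the margin of victory to taper each group towards its boundary.

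**Lemma 3·2.** *For all sites $u$ and $z$,*

$$E\sum_{p:z_p=z}\phi_p(u)=\tfrac12R_{uz},\qquad E\sum_{p:z_p=z}\mathcal E(\phi_p)\le\frac{16\log N}t.$$

*Proof.* The scores at $u$ form a Poisson process of unit rate, with independent labels distributed as $R_u$. The ratio of the two lowest scores is uniform on $(0,1)$ and independent of the labels. This proves the first assertion.

Fix an ordered pair $(u,v)$. Put $\theta_z=\log(R_{uz}/R_{vz})$ and $\psi(s)=\min(1,s_+)$. Given $p$, let $q$ have the lowest score at $v$ among the other points. Then

$$\frac{s_p(v)}{s_q(v)}=\exp(\theta_{z_p}-\theta_{z_q})\frac{s_p(u)}{s_q(u)}\le\exp(\theta_{z_p}-\theta_{z_q})\frac{s_p(u)}{\min_{q'\ne p}s_{q'}(u)}.$$

The function $s\mapsto(1-e^s)_+$ is nonincreasing and 1-Lipschitz, with values in $[0,1]$. Therefore

$$\{\phi_p(u)-\phi_p(v)\}_+^2\le2\,\mathbf 1(p\text{ wins at }u)\{\psi(\theta_{z_p})^2+\psi(-\theta_{z_q})^2\}.\tag{14}$$

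Sum (14) over the points with label $z$ and take expectations. The first term contributes

$$2R_{uz}\psi(\theta_z)^2\le4(R_{uz}-R_{vz})\,\theta_z\,\mathbf 1(\theta_z>0),\tag{15}$$

since $\psi(s)^2\le2s(1-e^{-s})$ for $s\ge0$.

For the second term, let $s_*(u)$ be the lowest score at $u$ and $z_*$ the label of the winner at $v$. Mecke's formula for sums over a Poisson process shows that the contribution is

$$2\int_0^\infty E[\mathbf 1\{a/R_{uz}<s_*(u)\}\,\psi(-\theta_{z_*})^2]\,da=2R_{uz}E\{s_*(u)\psi(-\theta_{z_*})^2\}.$$

Condition on the winner at $v$, and call its score $s$. The other points form a Poisson process from which a region of measure $s$ has been removed. The region in which the score at $u$ is at most $a$ has measure $a$. Hence the conditional probability that $s_*(u)>a$ is at most $\exp\{-(a-s)_+\}$, and the conditional mean of $s_*(u)$ is at most $1+s$.

The score $s$ has mean one and is independent of $z_*\sim R_v$. The second contribution is thus at most

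$$\begin{aligned}4R_{uz}\sum_{z'}R_{vz'}\psi(-\theta_{z'})^2&\le12R_{uz}\sum_{z'}R_{vz'}(e^{\theta_{z'}}-1-\theta_{z'})\\&=12R_{uz}\mathrm{KL}(R_v\|R_u),\end{aligned}\tag{16}$$

where we used $\psi(s)^2\le3(e^{-s}-1+s)$. Multiply (15) and (16) by $w_{uv}$, sum over ordered pairs, and apply Lemma 3·1. □

**Theorem 3·1.** *Let $Q$ be a positive definite matrix of the form (3), and put*

$$J=1+\lceil\log_2(2dr)\rceil,\qquad\Lambda=1152\,J\log(d+1),\qquad M=\lceil8\Lambda\log(2d)\rceil.$$

*There are groupings $\mathcal G_1,\ldots,\mathcal G_M$ such that*

$$\frac1M\sum_{i=1}^MC(\mathcal G_i)\succeq\frac1\Lambda Q^{-1}.\tag{17}$$

*They can be found in an expected number of arithmetic operations polynomial in $d$ and $\log r$.*

*Proof.* Let $b\in\mathbb R^N$ have zero sum. Constant profiles satisfy $b^T\phi_p=0$, and we discard them. Apply the Cauchy–Schwarz inequality separately for each label and use Lemma 3·2, to obtain

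$$E\sum_p\frac{(b^T\phi_p)^2}{\mathcal E(\phi_p)}\ge\sum_z\frac{\{\frac12(Rb)_z\}^2}{16t^{-1}\log N}=\frac{t\,b^T(I+tL)^{-2}b}{64\log N}.\tag{18}$$

The nonzero eigenvalues of $L$ are at least $\lambda_{\min}(Q)$, by interlacing. They are at most $\operatorname{tr}L\le2d\lambda_{\max}(Q)$. Choose $t$ uniformly from the values $2^{-i}/\lambda_{\min}(Q)$ $(i=0,\ldots,J-1)$. For each nonzero eigenvalue $\lambda$, one of these values has $\frac12\le t\lambda\le1$, and then $t/(1+t\lambda)^2\ge2/(9\lambda)$. The average of (18) over $t$ is therefore at least $b^TL^+b/(288J\log N)$, where $L^+$ is the pseudoinverse.

To remove site $0$, associate with $\phi\in\mathbb R^N$ the vector $\phi^\circ=\{\phi(u)-\phi(0)\}_{u=1}^d$. Then $\mathcal E(\phi)=\phi^{\circ T}Q\phi^\circ$. Given $c\in\mathbb R^d$, take $b=(-\sum c_u,c_1,\ldots,c_d)^T$. We have $b^T\phi=c^T\phi^\circ$ and

$$b^TL^+b=\sup_\phi\{2b^T\phi-\mathcal E(\phi)\}=c^TQ^{-1}c.$$

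At most one profile is nonzero at site $0$. Toss a fair coin, and let $\mathcal G$ consist either of $\phi_p^\circ$ for that profile alone or of $\phi_p^\circ$ for all the others. In both cases $\mathcal G$ is a grouping, and

$$E\,C(\mathcal G)\succeq(576J\log N)^{-1}Q^{-1}=2\Lambda^{-1}Q^{-1}.$$

Take $M$ independent copies of $\mathcal G$. The matrices $X_i=Q^{1/2}C(\mathcal G_i)Q^{1/2}$ satisfy $0\preceq X_i\preceq2I$ by (10). For such matrices the Chernoff bound of Tropp (2012, Theorem 1.1) gives

$$\operatorname{pr}\Big\{\lambda_{\min}\Big(\sum X_i\Big)\le\tfrac12\lambda_*\Big\}\le d\,e^{-\lambda_*/16},\qquad\lambda_*=\lambda_{\min}\Big(\sum EX_i\Big).$$

Here $\lambda_*\ge2M/\Lambda\ge16\log(2d)$, so (17) holds with probability at least $\frac12$.

Only the first two points of each Poisson process can affect (13). After $J$ matrix inversions, each grouping thus takes $O(d^2)$ operations. We check (17) and repeat the draw if it fails. □

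## 4. The augmentation scheme

### 4·1. *Description of the scheme*

**Definition 2.** *A scheme is grouped if $y$ determines a grouping $\mathcal G=(\phi_1,\ldots,\phi_k)$ that is independent of $x$ and if, given $y$, we have $x=c(y)+\sum_ja_j\phi_j$ with $a_1,\ldots,a_k$ independent.*

Different groups in Theorem 3·1 may be joined by many edges, and the interactions across those edges must be removed. We first restrict each group to two positions, as in the embedding method of Brower & Tamayo (1989). This makes every interaction exactly bilinear, whatever the potentials. A normal auxiliary variable then cancels it, as in Martens & Sutskever (2010).

Fix the list of Theorem 3·1. Rescale each vector in it to a vector $b_j$ with $b_j^TQb_j=1/(2\kappa)$, and let $B_i$ have the rescaled vectors of $\mathcal G_i$ as its columns. Since $Q\preceq\nabla^2H\preceq\kappa Q$, inequalities (10) and (17) give

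$$B_i^T(\nabla^2H)B_i\preceq I,\qquad\frac1M\sum_iB_iB_i^T\succeq\frac1{2\kappa\Lambda}Q^{-1}.\tag{19}$$

Given $x$, choose $i$ uniformly, and let $b_1,\ldots,b_k$ be the columns of $B_i$. Draw independent variables $\delta_j\sim N(0,1)$ and fair signs $\sigma_j$, and put

$$c=x-\sum_j\sigma_j\delta_jb_j.$$

Given $(i,\delta,c)$, the probability of $\sigma$ is proportional to $\exp\{-H(c+\sum\sigma_j\delta_jb_j)\}$. Each term of $H$ involves at most two signs, so

$$H\Big(c+\sum_j\sigma_j\delta_jb_j\Big)=\text{const}-h^T\sigma-\tfrac12\sigma^TW\sigma,\tag{20}$$

where $W$ is symmetric with zero diagonal. Both $h$ and $W$ are functions of $(i,\delta,c)$. Put $\Gamma=W+\operatorname{diag}(\delta_j^2)$.

**Lemma 4·1.** *Almost surely $\Gamma$ is positive definite. It is a sum of at most $m+d$ matrices $gg^T$, where each $g$ has at most two nonzero entries.*

*Proof.* Consider an edge $uv$ with $u$ in group $j$ and $v$ in group $l\ne j$. Put $\beta=\delta_jb_j(u)$ and $\beta'=\delta_lb_l(v)$. The coefficient of $\sigma_j\sigma_l$ in $V_{uv}(c_u-c_v+\sigma_j\beta-\sigma_l\beta')$ is $-\omega\beta\beta'$, where $\omega$ is an average of $V_{uv}''$. Thus $0\le\omega\le\kappa w_{uv}$.

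Let $g$ have entries $\omega^{1/2}\beta$ and $\omega^{1/2}\beta'$ in positions $j$ and $l$. The sum of $gg^T$ over such edges agrees with $W$ off the diagonal. Since $b_j(v)=0$ for each of them, the $j$th diagonal entry of the sum is at most $\kappa\delta_j^2b_j^TQb_j=\delta_j^2/2$. The rest of $\Gamma$ is diagonal, with entries at least $\delta_j^2/2$. □

To complete the imputation, draw $\zeta\sim N(\Gamma\sigma,\Gamma)$ and set $y=(i,\delta,c,\zeta)$. As a function of $\sigma$, the density of $\zeta$ is proportional to $\exp(\zeta^T\sigma-\frac12\sigma^TW\sigma)$. This cancels the interaction in (20), leaving

$$\operatorname{pr}(\sigma\mid y)\propto\prod_j\exp\{(h_j+\zeta_j)\sigma_j\}.\tag{21}$$

A draw from $\pi(x\mid y)$ consists of drawing independent signs from (21) and returning $c+\sum\sigma_j\delta_jb_j$.

### 4·2. *Rate of convergence*

**Theorem 4·1.** *Let $\pi$ satisfy (1) and (2), with $Q$ positive definite. The scheme of § 4·1 is a grouped scheme for $\pi$. Once the list of Theorem 3·1 has been stored, an iteration requires $O(d+m)$ arithmetic operations, random variates and evaluations of the potentials. For a universal constant $C$,*

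$$\tau\le C\kappa\log d\,\log(dr).$$

*Proof.* The scheme is grouped by (21). The coefficients in (20) need at most four evaluations of each potential, and Lemma 4·1 generates $\zeta$ from at most $m+d$ standard normal variables. It remains to bound $\tau$, which we do in three steps.

*Step 1: Reduction to a well-conditioned target.* For the analysis only, introduce $\eta=x+B_i\xi$, where $\xi$ is a further independent standard normal vector. By Lemma 2·1 and (19),

$$\operatorname{var}f\le4\kappa\Lambda\,E\operatorname{var}(f\mid i,\eta).$$

In view of (6), it suffices to find a universal $C_1$ with

$$E\operatorname{var}(f\mid i,\eta)\le C_1E\operatorname{var}(f\mid y,\eta).\tag{22}$$

Condition on $(i,\eta)$ for the rest of the proof. We may assume that $\mathcal G_i$ is nonempty. Then $x=\eta+B_ia$, where $a\in\mathbb R^k$ has density $\rho\propto e^{-G}$ with

$$G(a)=\tfrac12|a|^2+H(\eta+B_ia),\qquad I\preceq\nabla^2G\preceq2I.$$

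The term $\frac12|a|^2$ changes $h$ in (20) but not $W$. The signs therefore remain independent given $y$.

*Step 2: Changing one sign.* Let $a^j$ be $a$ with its $j$th entry replaced by $a_j-2\sigma_j\delta_j$, which is the effect of reversing $\sigma_j$. Write $\zeta=\Gamma\sigma+\varepsilon$. By (20) and (21), with $G$ in place of $H$, a fresh draw of the $j$th sign differs from the present one with probability

$$q_j=[1+\exp\{G(a^j)-G(a)+2\delta_j^2+2\sigma_j\varepsilon_j\}]^{-1}.$$

Given $(a,\delta,\sigma)$, we have $\varepsilon_j\sim N(0,\delta_j^2)$. Hence $\bar q_j=E(q_j\mid a,\delta,\sigma)$ depends only on $(a,\delta_j,\sigma_j)$. Since $\sigma_j\varepsilon_j\le0$ with probability $\frac12$,

$$\bar q_j\ge\tfrac14e^{-2\delta_j^2}\min\{1,e^{G(a)-G(a^j)}\}.\tag{23}$$

For $g\in L^2(\rho)$ define

$$D_jg=g(a)-E\{g(a)\mid y,\sigma_{-j}\}=q_j\{g(a)-g(a^j)\},\qquad\mathcal Ag=\sum_jE(D_jg\mid a).$$

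Each $D_j$ is the restriction of an orthogonal projection in the $L^2$ space of the joint law. So $\mathcal A$ is a bounded self-adjoint operator on the centred functions in $L^2(\rho)$, and

$$\langle g,\mathcal Ag\rangle=\sum_jE(D_jg)^2=\tfrac12\sum_jE[\bar q_j\{g(a)-g(a^j)\}^2].\tag{24}$$

The increment $-2\sigma_j\delta_j$ is $N(0,4)$. Its density multiplied by $e^{-2\delta_j^2}$ is $5^{-1/2}$ times the $N(0,4/5)$ density. By (23), the $j$th term of (24) is therefore at least $1/(4\sqrt5)$ times the Dirichlet form of a random walk Metropolis update of $a_j$ with $N(0,4/5)$ increments.

For a density $e^{-U}$ on the line with $1\le U''\le2$, that update has spectral gap bounded below by a universal positive constant. This is the one-dimensional case of Theorem 1 of Andrieu et al. (2024). Thus

$$E(D_jg)^2\ge c_1E\operatorname{var}(g\mid a_{-j})$$

for a universal $c_1>0$.

Now apply Lemma 2·1 to $\rho$, with $Q=I$, with the $k$ coordinate vectors divided by $\sqrt2$ as the matrices, and with equal probabilities. Then $\alpha=1/(2k)$. Together with (6), the lemma gives $\operatorname{var}g\le4\sum_jE\operatorname{var}(g\mid a_{-j})$. Consequently

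$$\langle g,\mathcal Ag\rangle\ge\tfrac14c_1\operatorname{var}g.\tag{25}$$

*Step 3: Changing all the signs.* Let $f\in L^2(\rho)$ be centred. By (25) we may put $g=\mathcal A^{-1}f$ and $Z=\sum_jD_jg$. Then $E(Z\mid a)=f$ and $E(Z\mid y)=0$, so

$$(\operatorname{var}f)^2=\big(E[\{f-E(f\mid y)\}Z]\big)^2\le E\operatorname{var}(f\mid y)\,E(Z^2).\tag{26}$$

We bound $E(Z^2)$ by conditioning in two stages. Given $a$, the variables

$$E(D_jg\mid a,\delta,\sigma)=\bar q_j\{g(a)-g(a^j)\}$$

are independent, because the $j$th depends only on $(\delta_j,\sigma_j)$. Their variances therefore add.

Given $(a,\delta,\sigma)$, the variable $D_jg$ is a function of $\varepsilon_j$. By Lemma 4·1, $\varepsilon$ is built from independent normal variables, each of which enters at most two coordinates. Each nonconstant component of the Hoeffding decomposition in those variables thus occurs in at most two of the $D_jg$. As in the variance drop lemma of Madiman & Barron (2007), orthogonality of the components gives

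$$\operatorname{var}(Z\mid a,\delta,\sigma)\le2\sum_j\operatorname{var}(D_jg\mid a,\delta,\sigma).$$

Combining the two stages and using (24) and (25), we get

$$E(Z^2)\le\operatorname{var}f+2\sum_jE(D_jg)^2=\operatorname{var}f+2\langle f,\mathcal A^{-1}f\rangle\le(1+8/c_1)\operatorname{var}f.$$

Substitution in (26), followed by averaging over $(i,\eta)$, proves (22) with $C_1=1+8/c_1$. □

Because this is a two-component sampler, the mixture estimator is at least as good as the empirical one in stationarity (Liu et al., 1994, Theorem 4·1). It is explicit for any function of a few sites. For example, if $u$ lies in group $j$, then $E(x_u\mid y)=c_u+\delta_jb_j(u)\tanh(h_j+\zeta_j)$.

### 4·3. *Starting far from equilibrium*

A small relaxation time does not by itself imply a short burn-in. The same groups give a short burn-in when they are updated one at a time. Let $\nu$ be the total number of vectors in the list. A line update chooses one of them, $b$, uniformly and redraws $x$ exactly from $\pi$ restricted to the line $x+\mathbb Rb$. Only the terms of $H$ that touch the support of $b$ enter this univariate density.

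**Theorem 4·2.** *Under the conditions of Theorem 4·1, each line update multiplies the divergence from $\pi$ by at most $1-M/(4\kappa\Lambda\nu)$. If the initial divergence is $K_0<\infty$ and $0<\epsilon\le K_0/e$, divergence at most $\epsilon$ is reached by updates that together involve an expected number*

$$O\{\kappa(d+m)\log d\,\log(dr)\log(K_0/\epsilon)\}$$

*of terms of $H$.*

*Proof.* By (19), Lemma 2·1 applies to the $\nu$ single vectors with $\alpha=M/(2\kappa\Lambda\nu)$. The chosen line is a function of the variable $y$ in that lemma, so the first assertion follows by data processing.

Hence $\lceil(4\kappa\Lambda\nu/M)\log(K_0/\epsilon)\rceil$ updates suffice. The proof of Lemma 2·1 shows that $\alpha\le1$, so the rounding costs only a constant factor. A term of $H$ touches at most two groups of each grouping. An update therefore involves at most $2M(d+m)/\nu$ terms on average. □

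## 5. Comparison with all schemes of the same form

In this section $\pi=N(0,Q^{-1})$, where $Q$ is any positive definite matrix. Applied to linear functions, (5) gives

$$\tau^{-1}Q^{-1}\preceq E\operatorname{cov}(x\mid y)\preceq Q^{-1}.\tag{27}$$

This settles the first question of § 1.

**Theorem 5·1.** *Over all schemes for $N(0,Q^{-1})$ under which $x_1,\ldots,x_d$ are independent given $y$, the infimum of $\tau$ equals the infimum of the condition number of $D^{1/2}QD^{1/2}$ over positive diagonal matrices $D$.*

*Proof.* For such a scheme $D=E\operatorname{cov}(x\mid y)$ is diagonal. By (27), the eigenvalues of $D^{1/2}QD^{1/2}$ lie in $[1/\tau,1]$.

Conversely, scale a given $D$ so that the largest of these eigenvalues is one. Let $y\sim N(0,Q^{-1}-D)$ and $x\mid y\sim N(y,D)$. For jointly normal vectors the maximal correlation is attained by linear functions, by the Hermite expansion (Lancaster, 1958). Thus $\tau$ is the reciprocal of the smallest eigenvalue. □

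For grouped schemes, the independence of $\mathcal G$ and $x$ in Definition 2 excludes a vacuous solution. Without it, $y$ could be the unordered pair formed by $x$ and an independent draw from $\pi$. This gives $\tau=2$, but the imputation is then the original problem.

**Lemma 5·1.** *Every grouped scheme for $N(0,Q^{-1})$ satisfies $\tau^{-1}Q^{-1}\preceq E\,C(\mathcal G)$.*

*Proof.* Condition on $\mathcal G$, which leaves the law of $x$ unchanged. Put $\ell_j=\phi_j^TQx/(\phi_j^TQ\phi_j)$. Given $y$ and $a_{-j}$, the variables $\ell_j$ and $a_j$ differ by a constant. By conditional independence,

$$E\operatorname{var}(a_j\mid y)=E\operatorname{var}(\ell_j\mid y,a_{-j})\le\operatorname{var}\ell_j=(\phi_j^TQ\phi_j)^{-1}.$$

Since $\operatorname{cov}(x\mid y)=\sum_j\operatorname{var}(a_j\mid y)\phi_j\phi_j^T$, averaging over $\mathcal G$ and using (27) gives the result. □

So an inequality of the form (17) is necessary for any grouped scheme to be fast.

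**Theorem 5·2.** (a) *Let $Q$ be tridiagonal, with diagonal entries $2$ and adjacent entries $-1$. Every grouped scheme for $N(0,Q^{-1})$ has $\tau\ge\frac14\log d$.*

(b) *For all large even $d$ there is a positive definite $Q$, with nonnegative entries, boundedly many nonzero entries in each row and condition number $O(d)$, for which every grouped scheme has $\tau\ge c_2d$. Here $c_2>0$ is universal.*

*Proof.* (a) Multiply the inequality of Lemma 5·1 by $Q^{1/2}$ and take traces. The Cauchy–Schwarz inequality gives

$$\tau^{-1}\operatorname{tr}Q^{-1/2}\le E\sum_j\frac{\phi_j^TQ^{1/2}\phi_j}{\phi_j^TQ\phi_j}\le E\sum_j\frac{|\phi_j|}{(\phi_j^TQ\phi_j)^{1/2}}.$$

By the usual sine formula, the square root of the $k$th smallest eigenvalue of $Q$ lies between $2k/(d+1)$ and $4k/(d+1)$. In particular, $\operatorname{tr}Q^{-1/2}\ge\frac14d\log d$.

A principal submatrix of order $s$ is a direct sum of matrices of the same form, so its smallest eigenvalue is at least $4/(s+1)^2\ge s^{-2}$. Each term on the right is therefore at most the size of its group, and the sum is at most $d$.

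(b) For suitable constants $\Delta$ and $\theta>0$ there are $\frac12d\times d$ zero-one matrices $A$ with the following properties (Sipser & Spielman, 1996). Each column has $\Delta$ ones, each row has $2\Delta$ ones, and any $s\le\theta d$ columns together meet at least $\frac34\Delta s$ rows.

By Theorem 1 of Berinde et al. (2008), $\|A\phi\|_1\ge\frac12\Delta\|\phi\|_1$ whenever $\phi$ has $s\le\theta d$ nonzero entries. Since $A\phi$ then has at most $\Delta s$ nonzero entries, $|A\phi|^2\ge|\phi|^2/(4s)$.

Put $Q=A^TA+d^{-1}I$. Its eigenvalues lie in $[d^{-1},2\Delta^2+1]$. At least half of them equal $d^{-1}$, so $\operatorname{tr}Q^{-1}\ge d^2/2$. A group of size $s\le\theta d$ contributes at most $4s$ to $\operatorname{tr}C(\mathcal G)$. There are at most $1/\theta$ larger groups, and each contributes at most $d$. Hence $\operatorname{tr}C(\mathcal G)\le(4+1/\theta)d$, and Lemma 5·1 gives $\tau\ge d/(8+2/\theta)$. □

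The matrix in (a) has the form (3). For bounded $\kappa$ and polynomially bounded weight ratios, the worst-case relaxation time of the best grouped scheme thus lies between the orders $\log d$ and $\log^2d$. We have not closed this gap. Part (b) shows that sparsity and a polynomial condition number cannot replace the attractive form of the interactions in (1).

## 6. An example

We end with a nonnormal target for which the two questions of § 1 have very different answers. Take a square lattice of $d$ sites with boundary values fixed at zero. Give every edge, including those to the boundary, the potential

$$V(s)=\tfrac12s^2+\log\cosh s.$$

Then (2) holds with $\kappa=2$. The matrix $Q$ has diagonal entries $4$ and smallest eigenvalue at most $20/d$, and $r=O(d)$.

Suppose that the sites are independent given $y$. By (6) and the Brascamp–Lieb inequality,

$$E\operatorname{var}(x_u\mid y)=E\operatorname{var}(x_u\mid y,x_{-u})\le E\operatorname{var}(x_u\mid x_{-u})\le\tfrac14.$$

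Thus $E\operatorname{cov}(x\mid y)\preceq I/4$. The Cramér–Rao inequality gives $\operatorname{cov}(x)\succeq(2Q)^{-1}$, and (5) then implies $\tau\ge d/10$. This holds for every choice of auxiliary variables, however expensive they are to impute.

The grouped scheme of § 4 has $\tau=O(\log^2d)$ at a cost of $O(d)$ per iteration. Now delete any set of edges that leaves every site connected to the boundary, and multiply the remaining potentials by arbitrary factors between $1$ and $d^{10}$. The lattice geometry no longer indicates which sites should move together. Since $\log r$ is still $O(\log d)$, the groups obtained from (13) again give $\tau=O(\log^2d)$ at the same cost per iteration.
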